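# Falsifiability and near-minimax experimental design for interventional mediation effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventional direct and indirect effects are often preferred to natural effects because an experiment could check them. We study how well it can, allowing any adaptive experiment that may set the exposure and the mediator, uses each of $n$ units once, and records a bounded outcome. With an atomless covariate and no regularity assumptions, every uniformly valid closed confidence set for an interventional effect is also valid for the natural effect. We then let the outcome regression and a bounded mediator density, as functions of the covariates, lie in known sets defined by $N$ quadratic constraints. For every covariate configuration and every number $J\ge2$ of mediator levels, finite or infinite, one convex program gives the minimax risk for the sample-average effect over all experiments and estimators, within a factor of order $\log(nN)$. Its solution defines a two-stage design in which units receive mediator values observed in other units. Under Hölder smoothness $\alpha$ and $\beta$ in $d$ covariates, root-$n$ estimation is possible if and only if $\alpha+\beta\ge d/2$, whatever the mediator space. For linear models in $p$ binary covariates with a well-spread design, the rate is $n^{-1/2}+\{p\min(J,n)\}^{1/2}/n$ up to logarithms.

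## 1 Introduction

Mediation analysis asks how much of the effect of an exposure is carried by an intermediate variable. Natural direct and indirect effects (Robins & Greenland, 1992; Pearl, 2001) answer this question by combining a unit's outcome under one exposure with its mediator under another. No unit can receive both exposures, so experiments generally only bound these effects (Robins & Richardson, 2010; Imai et al., 2013). Even independence of the structural errors does not identify them if the exposure affects a mediator–outcome confounder (Avin et al., 2005).

Interventional effects replace the unit's own counterfactual mediator by a random draw from its distribution given the covariates (Didelez et al., 2006; VanderWeele et al., 2014). They remain identified under intermediate confounding, and they can be described by a hypothetical trial (Moreno-Betancur & Carlin, 2018). Díaz et al. (2021) motivate them partly by the fact that claims about natural effects cannot be falsified experimentally, and they construct efficient estimators that allow high-dimensional mediators. Benkeser & Ran (2021) and Liu et al. (2024) give further estimators. Inference in these papers concerns passively observed mediators and needs convergence rates for nuisance functions. Miles (2023) showed that the interventional indirect effect can be non-zero when no unit has a mediated effect. Its testability by experiment is therefore an important part of its justification.

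The hypothetical trial cannot be run as described, however, because it draws mediators from an unknown conditional distribution. An actual experiment must learn that distribution from some units and apply it to others, whose covariates differ. To our knowledge, neither the best such experiment nor its accuracy has been determined.

We first show that, with an atomless covariate and no regularity assumptions, interventional effects are no more falsifiable than natural effects (Theorem 1). Our main result, Theorem 2, then quantifies what regularity provides. For bounded outcomes and function classes defined by $N$ quadratic constraints, it determines the minimax risk for sample-average effects within a factor of order $\log(nN)$. The result (i) optimizes over all adaptive experiments as well as all estimators, (ii) holds for every sample size $n\ge2$ and covariate configuration, (iii) allows any mediator space, with no smoothness in the mediator, (iv) allows intermediate and unmeasured confounding, and (v) comes with an explicit two-stage design.

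Convex programs are known to describe minimax estimation of linear functionals (Donoho, 1994; Armstrong & Kolesár, 2021) and some quadratic ones (Donoho & Nussbaum, 1990), and recovery of signals under quadratic constraints (Juditsky & Nemirovski, 2018). Those results take the observation scheme as given. Kallus (2018) optimizes designs for the average treatment effect, where no assignment has to be learned from other units' responses. From Juditsky and Nemirovski we borrow the function classes and the idea of building a Gaussian prior from a dual solution. Lower bounds that compare prior means of a functional appear in Cai & Low (2011). The main new step here is an information inequality that holds for every adaptive assignment of mediators and matches the risk of our design.

## 2 Notation and definition of effects and experiments

### 2.1 Interventional mediation effects

Let $W$ be covariates, $A\in\{a',a^\star\}$ an exposure with $a'\ne a^\star$, $Z$ an intermediate confounder, $M$ a mediator, and $Y\in[-1,1]$ an outcome. All spaces are standard Borel, and the mediator space has $J\in\{2,3,\ldots,\infty\}$ points. A *causal law* $P$ consists of a distribution for $(W,U)$ and measurable equations
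$$A=\varphi_A(W,U),\quad Z=\varphi_Z(W,A,U),\quad M=\varphi_M(W,A,Z,U),\quad Y=\varphi_Y(W,A,Z,M,U).$$
These define the counterfactuals $M_a$ and $Y_{a,m}$. Let $\mu_a(m,w)=E(Y_{a,m}\mid W=w)$, and let $\pi_a(\cdot\mid w)$ be the law of $M_a$ given $W=w$. The interventional and natural means are
$$\theta(a,\tilde a)=E\int\mu_a(m,W)\,\pi_{\tilde a}(dm\mid W),\qquad \psi(a,\tilde a)=E(Y_{a,M_{\tilde a}}).$$
The interventional indirect effect is $\theta(a',a')-\theta(a',a^\star)$, and the direct effect is $\theta(a',a^\star)-\theta(a^\star,a^\star)$. The natural effects are the same contrasts of $\psi$.

As in Díaz et al. (2021), the central parameter is $\theta=\theta(a',a^\star)$. We write $\psi=\psi(a',a^\star)$, $\mu=\mu_{a'}$ and $\pi=\pi_{a^\star}$. Vector norms are Euclidean unless marked, and $c$ and $C$ denote positive constants that may change between uses.

### 2.2 Experiments

The investigator sees the covariates of $n$ independent units and has an independent source of randomness. For each unit she may observe, and then overwrite, each of $A$, $Z$ and $M$ in turn, before observing $Y$. She may process and pause units in any order, and every choice may depend on everything seen so far. The only restriction is that each unit passes through the equations once.

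We call any such protocol an *experiment*. Observational studies and ordinary trials are special cases, so our lower bounds apply to them too.

## 3 Falsifiability in the non-parametric model

Fix the distribution of $W$, and let $\mathcal C$ contain all causal laws with that distribution. Let $\mathcal C_0\subset\mathcal C$ contain the laws with two further properties.

- Each equation uses its own component of $U$, and these components are independent given $W$.
- For some $\epsilon>0$, which may depend on the law, $P(A=a\mid W)\ge\epsilon$ and $P(M\in\cdot\mid A,Z,W)\ge\epsilon\,\pi_a(\cdot\mid W)$ almost surely, for both $a$.

Interventional effects are identified from observational data throughout $\mathcal C_0$. A closed random set $\hat I\subset\mathbb R$ is *honest* for a parameter over a model if it covers the parameter with probability at least $1-\gamma$ under every law in the model.

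**Theorem 1 (Equivalence with natural effects).** *Suppose that the distribution of $W$ is atomless. The following hold for every $n$ and every experiment.*

*(i) If $\hat I$ is honest over $\mathcal C_0$ for a linear combination of the $\theta(a,\tilde a)$, then it is honest over $\mathcal C$ for the same combination of the $\psi(a,\tilde a)$.*

*(ii) $\hat I$ is honest for $\theta$ over $\mathcal C_0$ if and only if it is honest for $\psi$ over $\mathcal C$.*

*(iii) Let $\hat I$ be honest for $\theta$ over $\mathcal C_0$, and let $P\in\mathcal C_0$ have $\pi(\cdot\mid W)$ atomless almost surely. Then $P(y\in\hat I)\ge1-\gamma$ for every $y\in[-1,1]$.*

By part (i), an honest set for the interventional indirect effect must cover every value of the natural indirect effect that the experiment cannot rule out. Part (iii) implies that, at laws with a continuous mediator, no valid test of $\theta\le0$ has power above its level.

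The reason is that a continuous covariate may encode each unit's counterfactuals, in which case the two kinds of effect coincide. No finite sample can exclude this. The proof uses a device from Robins & Ritov (1997), Shah & Peters (2020) and Barber (2020). Nabi & Benkeser (2026) use a baseline variable that encodes the counterfactual mediator for a different purpose, namely to rewrite natural effects as single-world quantities.

Theorem 1 does not contradict the limit theorems of Díaz et al. (2021), which assume rates for the nuisance estimators. It shows that control of the mediator does not remove the need for assumptions of that kind. It also does not apply when a fixed, fitted mediator distribution defines the estimand, as in Rudolph et al. (2018).

## 4 Near-minimax experiments

We now condition on the covariates $w_1,\ldots,w_n$, with $n\ge2$, and consider
$$\theta_n=\frac1n\sum_{i=1}^n\int\mu(m,w_i)\,\pi(dm\mid w_i).$$
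Under random sampling, $E(\theta_n-\theta)^2\le1/n$.

Let $\mathcal F,\mathcal G\subset[-1,1]^n$ be the vectors of values that two known function classes take at $w_1,\ldots,w_n$. We assume that both sets are convex, symmetric about zero, and contain the vector $\mathbf 1$ of ones. Fix $\Lambda\ge2$. The model $\mathcal P$ contains every causal law for which there is a probability measure $\nu$ such that, for all $m$,
$$\mu(m):=\{\mu(m,w_i)\}_{i\le n}\in\mathcal F,\qquad \pi(dm\mid w_i)=\Lambda g_i(m)\,\nu(dm)\ \text{ with }\ g(m)\in\mathcal G.\tag{1}$$
The measure $\nu$ is unknown. No smoothness in $m$ is required, and nothing is assumed about $Z$ or about confounding. The minimax risk is
$$R_n=\inf_{\text{experiments}}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal P}\{E_P(\hat\theta-\theta_n)^2\}^{1/2}.$$

### 4.1 The yoked design

Let $K$ be an $n\times n$ matrix with zero diagonal, and let $0<\rho\le1/2$. Row $j$ of $K$ specifies how the mediator distribution of unit $j$ is predicted from the other units. Its entries may be negative.

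**Step 1.** Independently make each unit a donor with probability $\rho$, a recipient with probability $\rho$, and otherwise neither. Let $D_i$ indicate donors and $B_i$ recipients.

**Step 2.** Expose the donors to $a^\star$ and record their mediators $M_i$. Form the signed measures
$$\hat\pi_j=\rho^{-1}\sum_iK_{ji}D_i\,\delta_{M_i},$$
and let $\|\hat\pi_j\|$ be the total mass of $|\hat\pi_j|$.

**Step 3.** Expose each recipient $j$ with $\hat\pi_j\ne0$ to $a'$. Set its mediator to an independent draw $m_j$ from $|\hat\pi_j|/\|\hat\pi_j\|$, and record $Y_j$.

**Step 4.** Omitting terms with $\hat\pi_j=0$, compute
$$\hat\theta_K=\frac1{\rho n}\sum_jB_j\,\|\hat\pi_j\|\operatorname{sign}[\hat\pi_j(\{m_j\})]\,Y_j.$$

The name comes from yoked controls in psychology, where one subject receives what another has produced (Church, 1964).

For $k\in\mathbb R^n$, define
$$|k|_J=\min\{\|k'\|_1+J^{1/2}\|k''\|:\ k'+k''=k\}.$$
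This equals $\|k\|_1$ when $J\ge n$, and we use that value for $J=\infty$. With $K_j$ the $j$th row of $K$, let $|K|_J=(\sum_j|K_j|_J^2)^{1/2}$ and
$$\Psi(K)=\sup_{f\in\mathcal F,\,g\in\mathcal G}f^\top(I-K)g+\sup_{f\in\mathcal F}\|K^\top f\|+\sup_{g\in\mathcal G}\|Kg\|+|K|_J.\tag{2}$$

**Lemma 1 (Risk of the yoked design).** *For every $P\in\mathcal P$,*
$$\{E_P(\hat\theta_K-\theta_n)^2\}^{1/2}\le2\Lambda\rho^{-2}\,\Psi(K)/n.$$

The first term of (2) bounds the bias, and the others bound the standard deviation. Only the last depends on the mediator space. With few levels, donors share mediator values and their signed weights cancel, so a row costs about its Euclidean norm. With many levels there need be no cancellation, and the cost is its $\ell_1$ norm. Lemma 1 and Chebyshev's inequality give honest finite-sample confidence intervals.

### 4.2 Optimality among all adaptive experiments

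Following Juditsky & Nemirovski (2018), an *ellitope of order $N$* is a compact set of the form
$$\{Q_0x:\ \|Q_rx\|\le1,\ r=1,\ldots,N\}$$
for matrices $Q_0,\ldots,Q_N$. After intersection with $[-1,1]^n$, a linear model has order $n$, a Sobolev or reproducing kernel ball has order $n+1$, and a Lipschitz ball in any metric has order at most $n^2$. Define
$$\Delta=\frac1n\min_{K:\ \operatorname{diag}K=0}\Psi(K).\tag{3}$$

**Theorem 2 (Minimax risk over all experiments).** *Suppose in addition that $\mathcal F$ and $\mathcal G$ are ellitopes of order $N$. There is an absolute constant $c>0$ such that, for all covariate values and all $2\le J\le\infty$,*
$$\frac{c\,\Delta}{\log(nN)}\ \le\ R_n\ \le\ 8\Lambda\Delta .$$
*The yoked design with $\rho=1/2$ and a minimizer of (3) achieves the upper bound. If (1) holds at both exposure levels, the same bounds hold for the sample-average direct and indirect effects, with 8 replaced by another absolute constant.*

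Arbitrarily many rounds of adaptation, arbitrary estimators, and measurement or manipulation of $Z$ can therefore together improve on the two-stage design by at most a logarithmic factor, for fixed $\Lambda$.

The laws used for the lower bound have independent errors, a constant $Z$, and mediator density ratios between $1/2$ and $3/2$. Natural and interventional effects agree under these laws. The lower bound thus also applies to natural effects under the usual identifying assumptions.

In general the second stage cannot be dropped. Call an experiment *single-stage* if, before any response is seen, it fixes every exposure and decides for every unit either to leave the mediator alone or to set it to a specified value.

**Lemma 2 (Failure of single-stage experiments).** *If $J=\infty$, every estimator of $\theta_n$ from a single-stage experiment has maximal root mean squared error at least $1/16$ over $\mathcal P$.*

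We do not know whether the logarithm in Theorem 2 is needed. The lower bound is weak for classes that need exponentially many constraints, although Lemma 1 still applies to them. We make no claim about the cost of solving (3) in general. The matrices in the next section are explicit.

## 5 Illustrations

### 5.1 Smooth dependence on the covariates

Let $W\in[0,1]^d$. Let $H^\alpha$ contain the functions whose derivatives of orders $0,\ldots,\lceil\alpha\rceil-1$ are bounded by one, and whose derivatives of the last order are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant one. The Hölder model assumes that, for all $m$,
$$\mu(m,\cdot)\in H^\alpha,\qquad \pi(dm\mid w)=\Lambda g(m,w)\,\nu(dm)\ \text{ with }\ g(m,\cdot)\in H^\beta.$$
Here the worst-case rate can be found without logarithmic loss.

**Theorem 3 (Root-$n$ threshold).** *In the Hölder model the following hold, with constants depending only on $\alpha,\beta,d,\Lambda$.*

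*(i) The supremum of $R_n$ over covariate configurations is of exact order $n^{-1/2}+n^{-(\alpha+\beta)/d}$.*

*(ii) Let the covariates be sampled from an unknown, unrestricted distribution on $[0,1]^d$. Some experiment estimates $\theta$ with root mean squared error $O(n^{-1/2})$, uniformly over the model, if and only if $\alpha+\beta\ge d/2$.*

Neither the dimension of $M$ nor that of $Z$ appears, and $W$ need not have a density. The exponent in (i) is familiar from variance estimation with fixed design (Wang et al., 2008), and the threshold in (ii) from observational functionals (Robins et al., 2009). Theorem 3 shows that adaptive experimentation cannot improve them and that an unrestricted mediator space does not worsen them. We do not determine the rate for the population parameter below the threshold.

### 5.2 Linear dependence on many covariates

In other models the size of the mediator space matters a great deal. Let $w_i\in\{-1,1\}^p$ be the rows of a matrix $X$ of rank $p$ whose first column is $\mathbf 1$. Let $\mathcal F=\mathcal G$ be the column space of $X$ intersected with $[-1,1]^n$.

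**Corollary 1 (Cost of many mediator levels).** *Suppose that all leverages of $X$ are at most $1/2$, and that $|w_i^\top w_j|\le4(p\log n)^{1/2}$ for $i\ne j$. Then, with absolute constants,*
$$\frac{c\,\tau_n}{(\log n)^{3/2}}\le R_n\le C\Lambda\tau_n,\qquad \tau_n=\frac1{n^{1/2}}+\frac{\{p\min(J,n)\}^{1/2}}n .$$

Both conditions hold with probability tending to one when the remaining entries of $X$ are independent fair signs and $p/n$ stays below a small constant. A binary mediator then permits the root-$n$ rate even when $p$ is proportional to $n$. For a continuous mediator the rate is $(p/n)^{1/2}$ up to logarithms. This holds even though both linear models are correct and the investigator controls the mediator.

## Supplementary material

### S1 Proof of Theorem 1

*(i)* Fix $P\in\mathcal C$. Write $U=u(W,V)$, with $V$ uniform and independent of $W$. Partition the covariate space into $k$ cells of probability $1/k$. For $v\in[0,1]^k$, let $P_v$ be the law with $U=u(W,v_r)$ on cell $r$.

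Draw $v$ uniformly. Units in distinct cells then receive independent uniform values. Hence, in any experiment, the mixture of the data laws under $P_v$ is within $n^2/k$ in total variation of the data law under $P$.

Under $P_v$, every counterfactual is a function of $W$, so $\theta(a,\tilde a)=\psi(a,\tilde a)$. As a function of $v$, this value is an average of $k$ independent variables in $[-1,1]$. Its mean is $\psi_P(a,\tilde a)$, and its variance is at most $1/k$.

To obtain positivity, make two independent modifications, each with probability $\eta$. Replace $A$ by a fair coin. Replace the output of the mediator equation by a fair choice between the two values $M_{a'}(W)$ and $M_{a^\star}(W)$ of $P_v$. The resulting law is in $\mathcal C_0$, with $\epsilon=\eta/2$. The data law changes by at most $2n\eta$ in total variation, and each $\theta(a,\tilde a)$ by at most $2\eta$.

Apply honesty to the modified laws, average over $v$, and let $\eta\to0$ and $k\to\infty$. For every $\delta>0$, the combination of the $\psi_P(a,\tilde a)$ is then within $\delta$ of $\hat I$ with $P$-probability at least $1-\gamma$. Let $\delta\to0$ and use that $\hat I$ is closed.

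*(ii)* One direction is (i). For the other, let $P\in\mathcal C_0$. Define $\tilde P\in\mathcal C$ by taking two copies of the errors of $(Z,M,Y)$, independent given $W$, and using one copy under each exposure. Each unit receives one exposure, so every experiment has the same data law under $P$ and $\tilde P$. By construction, $\psi_{\tilde P}=\theta_P$.

*(iii)* Modify $\tilde P$ so that, under $a'$, the outcome equals $y$ whenever the unit's mediator equals its own $M_{a^\star}$. Then $\psi=y$. Under $\tilde P$, the event that a unit is exposed to $a'$, and the mediator it then receives, do not depend on its $a^\star$ copy of the errors. Since $\pi(\cdot\mid W)$ is atomless, the modification is almost surely never triggered. The data law is unchanged, and (ii) gives the claim. ∎

### S2 Proof of Lemma 1

Write $\mu_j(m)=\mu(m,w_j)$ and $\pi_i=\pi(\cdot\mid w_i)$. Call the first three terms of (2) $b$, $v_F$ and $v_G$. The random measures $\chi_i=\rho^{-1}D_i\delta_{M_i}$ are independent with means $\pi_i$. Since $K_{jj}=0$, $\hat\pi_j$ is independent of unit $j$ and its role.

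Given Steps 1 and 2, the summands of $\hat\theta_K$ are independent, and $\rho n\hat\theta_K$ has mean
$$H=\sum_jB_j\int\mu_j\,d\hat\pi_j.$$
Therefore
$$|E\hat\theta_K-\theta_n|=\frac\Lambda n\Big|\int\mu(m)^\top(I-K)g(m)\,\nu(dm)\Big|\le\frac{\Lambda b}n .$$
The expected conditional variance of $\rho n\hat\theta_K$ is at most $\rho S$, where $S=\sum_jE\|\hat\pi_j\|^2$.

To bound $S$, note first that $\|E\hat\pi_j\|=\Lambda\int|\{Kg(m)\}_j|\,\nu(dm)$. Hence $\sum_j\|E\hat\pi_j\|^2\le\Lambda^2v_G^2$. Next split $K_j=k'+k''$, with $k''=0$ if $J=\infty$. We have $\|\sum_ik_i'(\chi_i-\pi_i)\|\le2\rho^{-1}\|k'\|_1$. For finite $J$, the Cauchy–Schwarz inequality over the mediator levels gives
$$E\Big\|\sum_ik_i''(\chi_i-\pi_i)\Big\|^2\le J\sum_i(k_i'')^2\sum_mE\,\chi_i(\{m\})^2=J\rho^{-1}\|k''\|^2 .$$
Thus $S^{1/2}\le\Lambda v_G+2\rho^{-1}|K|_J$.

Let $H_{-i}$ omit all terms of $H$ that involve unit $i$, so that
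$$H-H_{-i}=B_i\int\mu_i\,d\hat\pi_i+\rho^{-1}D_i\sum_jK_{ji}B_j\mu_j(M_i).$$
The Efron–Stein inequality gives $\operatorname{var}H\le\sum_iE(H-H_{-i})^2$. Since $B_iD_i=0$,
$$\operatorname{var}H\le\rho S+\rho\sum_i\int\{K^\top\mu(m)\}_i^2\,\pi_i(dm)+\sum_{i,j}K_{ji}^2\le\rho S+\rho\Lambda v_F^2+|K|_J^2 .$$
Here we used $\pi_i\le\Lambda\nu$ and $\|k\|\le|k|_J$.

Combining these bounds, the standard deviation of $\rho n\hat\theta_K$ is at most $\Lambda v_G+\Lambda^{1/2}v_F+(1+2/\rho)|K|_J$. The lemma follows because $\Lambda\ge2$ and $\rho\le1/2$. ∎

### S3 Proof of Theorem 2

The upper bound is Lemma 1. Its proof does not use $a'\ne a^\star$. For the two effects, run one yoked design for each of the three means involved, giving each unit one of six equally likely roles, and apply Lemma 1 with $\rho=1/6$.

For the lower bound, fix an experiment and an estimator with maximal risk $R$. We may assume $|\hat\theta|\le1$. All constants below are absolute.

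We use a standard maximal inequality. Suppose that $Ee^{uX_l}\le e^{u^2\sigma^2/2}$ for all real $u$ and $l\le L$. Then $Ee^{X_l^2/(4\sigma^2)}\le2^{1/2}$, and Jensen's inequality gives
$$E\max_{l\le L}X_l^2\le4\sigma^2\log(2L).\tag{4}$$

**Step 1: duality.** Let $C_0$, $C_1$ and $C_2$ range over the convex hulls of the matrices $fg^\top$, $fu^\top$ and $ug^\top$, respectively, where $f\in\mathcal F$, $g\in\mathcal G$ and $\|u\|\le1$. Let $C_3=(e_{ji})$ range over the dual unit ball of $|\cdot|_J$. In terms of its rows $e_j$, this ball is
$$\sum_j\varepsilon_j^2\le1,\qquad\varepsilon_j=\max(\|e_j\|_\infty,\ J^{-1/2}\|e_j\|).$$
These four sets are compact and convex, and
$$\Psi(K)=\max\{\operatorname{tr}C_0+\langle C_1+C_2+C_3-C_0,K\rangle\}.$$
By the minimax theorem, we may exchange this maximum with the infimum over matrices $K$ with zero diagonal. The inner infimum is finite only when the coefficient of $K$ vanishes off the diagonal. Hence there are matrices in the four sets with
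$$\operatorname{tr}C_0=n\Delta,\qquad C_0=C_1+C_2+C_3\ \text{ off the diagonal}.\tag{5}$$
We may take $e_{jj}=0$.

Taking $f=g=\mathbf 1$ and $x=\mathbf 1^\top K\mathbf 1$ in (2) shows that $\Psi(K)\ge|n-x|+n^{-1/2}|x|\ge n^{1/2}$. Thus $\Delta\ge n^{-1/2}$.

**Step 2: a family of laws.** Let $L=\min(\lfloor J/2\rfloor,n)$, so that $\|e_j\|^2\le3L\varepsilon_j^2$. Name $2L$ mediator values $(l,s)$, with *label* $l\le L$ and *sign* $s=\pm1$. Let $h:\mathbb R\to[-1/2,1/2]$ be smooth with bounded derivatives, with $|h'|\le1$ and $h(x)=x$ for $|x|\le1/4$.

For arrays $f=(f^1,\ldots,f^L)$ and $g=(g^1,\ldots,g^L)$ of vectors in $\mathbb R^n$, define $P_{f,g}$, with independent errors, as follows.

- For unit $i$, $M_{a^\star}$ has a uniform label $\ell_i$. Given the label, its sign has mean $h(g_i^{\ell_i})$.
- For unit $j$, $sY_{a',(l,s)}$ is a sign with mean $h(f_j^l)$.
- $A$ is a fair coin, $M_{a'}$ is uniform on the $2L$ values, and every other $Y_{a,m}$ is a fair sign.
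- $Z$ is constant and enters no equation.

Suppose that all $4f^l\in\mathcal F$ and all $4g^l\in\mathcal G$. Then (1) holds at both exposure levels with $\nu$ uniform on the $2L$ values, because $sf^l\in\mathcal F$ and $(\mathbf 1+sg^l)/\Lambda\in\mathcal G$. Moreover,
$$\theta_n=T:=\frac1{nL}\sum_l\langle f^l,g^l\rangle .$$
The sample versions of $\theta(a',a')$ and $\theta(a^\star,a^\star)$ vanish. The direct and indirect effects are therefore $T$ and $-T$, and it suffices to treat $\theta_n$.

Reveal all labels $\ell_i$ to the investigator in advance, and include all uninformative variables in her source of randomness. Each unit then yields at most one informative sign $x_i$. We may query unused units at the end and ignore the answers.

Given the labels and the source of randomness, the experiment is now a decision tree with $n$ steps. Each step picks a new unit and makes it either a donor or a recipient with some label $k_j$. A leaf has probability
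$$\prod_{\text{donors }i}\frac{1+x_ih(g_i^{\ell_i})}2\prod_{\text{recipients }j}\frac{1+x_jh(f_j^{k_j})}2 .\tag{6}$$
Let $S_i=x_ih'/(1+x_ih)$, with $h$ and $h'$ evaluated at the argument that unit $i$ has in (6). In the order of the steps, the $S_i$ are martingale differences bounded by 2.

Put $\Phi(f,g)=E_{f,g}\hat\theta$, which is smooth with bounded derivatives. For a matrix $C$, define
$$\mathcal D_C\Phi=\sum_l\sum_{j,i}C_{ji}\frac{\partial^2\Phi}{\partial f_j^l\,\partial g_i^l}.$$
No unit is both a donor and a recipient in (6), so the terms with $i=j$ vanish. By (5),
$$\mathcal D_{C_0}\Phi=\mathcal D_{C_1}\Phi+\mathcal D_{C_2}\Phi+\mathcal D_{C_3}\Phi.\tag{7}$$

**Step 3: the information in pairs of units.** Differentiating (6) gives $\mathcal D_{C_3}\Phi=E_{f,g}(\hat\theta\,\Gamma_3)$, where
$$\Gamma_3=\sum_{\text{recipients }j}\ \sum_{\text{donors }i}e_{ji}\,1(k_j=\ell_i)\,S_jS_i.$$
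We claim that, for every experiment and all $f,g$,
$$E_{f,g}\Gamma_3=0,\qquad E_{f,g}\Gamma_3^2\le C\log^2(2L).\tag{8}$$

Condition on the labels and the source of randomness. Let $V_j=\max_l\sum_{i:\ell_i=l}e_{ji}^2$. With sums restricted to the first $r$ steps, define the martingales
$$\Pi_i(r)=\sum_{\text{recipients }j:\ k_j=\ell_i}e_{ji}S_j,\qquad \Pi_{jl}(r)=\sum_{\text{donors }i:\ \ell_i=l}e_{ji}S_i .$$
Let $\sigma_i$ be the number of steps completed before unit $i$ is picked. It is a stopping time. Grouping each pair by its later member gives
$$\Gamma_3=\sum_{\text{donors }i}S_i\,\Pi_i(\sigma_i)+\sum_{\text{recipients }j}S_j\,\Pi_{jk_j}(\sigma_j).$$
This is a sum of martingale differences. It has mean zero, and its second moment is at most
$$4\sum_iE\,\Pi_i(\sigma_i)^2+4\sum_jE\max_l\Pi_{jl}(\sigma_j)^2 .$$

For the first sum, each recipient has only one label, so optional stopping gives
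$$\sum_iE\,\Pi_i(\sigma_i)^2\le\sum_iE\,\Pi_i(n)^2\le4\sum_jV_j.$$
For the second, the increments of $\Pi_{jl}$ have predictable bounds whose squares sum to at most $4V_j$. By Hoeffding's lemma, (4) applies to the stopped values with $\sigma^2=4V_j$. Hence $E\max_l\Pi_{jl}(\sigma_j)^2\le16V_j\log(2L)$.

It remains to average over the labels. If $\varepsilon_j>0$, then $\sum_i1(\ell_i=l)e_{ji}^2/\varepsilon_j^2$ is a sum of independent variables in $[0,1]$ whose total mean is at most 3. Its exponential has mean at most $e^{3(e-1)}<e^6$. Jensen's inequality gives $EV_j\le\varepsilon_j^2(6+\log L)$. Summing over $j$ proves (8).

**Step 4: a path of Gaussian priors.** Write the matrices of Step 1 as finite convex combinations,
$$C_0=\sum_k\lambda_kf_kg_k^\top,\qquad C_1=\sum_k\lambda_k'f_k'(u_k')^\top,\qquad C_2=\sum_k\lambda_k''u_k''(g_k'')^\top,$$
where the index $k$ enumerates vectors. Let $\kappa^{-2}=C_*\log(nN)$, with $C_*$ a large constant. Independently for each $l$, set
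$$f^l=\kappa\sum_k\sqrt{\lambda_k}\,\xi_{kl}f_k+\kappa\sum_k\sqrt{\lambda_k'}\,\xi_{kl}'f_k',\qquad g^l=\kappa\sum_k\sqrt{\lambda_k}\,\zeta_{kl}g_k+\kappa\sum_k\sqrt{\lambda_k''}\,\zeta_{kl}''g_k''.$$
The coefficients are standard normal. They are independent, except that $\xi_{kl}$ and $\zeta_{kl}$ are jointly normal with correlation $t\in[0,1]$.

Let $E_t$ average over this prior and the data. Only the cross-covariance $E_t\{f^l(g^l)^\top\}=t\kappa^2C_0$ depends on $t$. By (5) and the Gaussian interpolation formula,
$$E_tT=t\kappa^2\Delta,\qquad\frac d{dt}E_t\hat\theta=\kappa^2E_t\mathcal D_{C_0}\Phi.\tag{9}$$

Let $v^l=\sum_k\sqrt{\lambda_k'}\,\xi_{kl}'u_k'$. Gaussian integration by parts in the $\xi_{kl}'$ gives
$$\kappa E_t\mathcal D_{C_1}\Phi=E_t\sum_{l,i}v_i^l\frac{\partial\Phi}{\partial g_i^l}=E_t(\hat\theta\,\Gamma_1),\qquad\Gamma_1=\sum_{\text{donors }i}v_i^{\ell_i}S_i .$$
Given the Gaussian coefficients, $\Gamma_1$ has mean zero and second moment at most $4\sum_i\max_l(v_i^l)^2$. Since $\sum_i\operatorname{var}(v_i^l)\le1$, inequality (4) gives $E_t\Gamma_1^2\le16\log(2L)$.

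Likewise, with $\tilde v^l=\sum_k\sqrt{\lambda_k''}\,\zeta_{kl}''u_k''$,
$$\kappa E_t\mathcal D_{C_2}\Phi=E_t(\hat\theta\,\Gamma_2),\qquad \Gamma_2=\sum_{\text{recipients }j}\tilde v_j^{k_j}S_j.$$
The same bounds hold for $\Gamma_2$, because the maximum over $l$ covers the adaptive choice of $k_j$.

Put $\Xi=\kappa\Gamma_1+\kappa\Gamma_2+\kappa^2\Gamma_3$. It has mean zero given the Gaussian coefficients. Since $\log(2L)\le2\log(nN)$, we have $E_t\Xi^2\le1$ when $C_*$ is large enough. By (7) and (9),
$$\Big|\frac d{dt}E_t\hat\theta\Big|=|E_t\{(\hat\theta-T)\Xi\}|\le\bar R:=\sup_t\{E_t(\hat\theta-T)^2\}^{1/2}.$$
Also $|E_t\hat\theta-E_tT|\le\bar R$ at $t=0$ and $t=1$. Therefore
$$\kappa^2\Delta=E_1T-E_0T\le3\bar R.\tag{10}$$

**Step 5: returning to the model.** In the representation of $\mathcal F$ as an ellitope, $f^l=\kappa Q_0x$ for a centred Gaussian vector $x$ with $E\|Q_rx\|^2\le2$ for all $r\ge1$. Diagonalizing the covariance and using convexity gives $E\exp(\|Q_rx\|^2/8)\le2^{1/2}$. The same holds for $g^l$.

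Let $\mathcal E$ be the event that all $4f^l\in\mathcal F$ and all $4g^l\in\mathcal G$. By Markov's inequality and a union bound,
$$\Pr(\mathcal E^c)\le3LN\exp\{-1/(128\kappa^2)\}\le3(nN)^{1-C_*/128}.$$
On $\mathcal E$, the law is in $\mathcal P$ and $\theta_n=T$. Each coordinate of $f$ and $g$ has variance at most $2\kappa^2$, so $E_tT^4\le1$ for large $C_*$. Hölder's inequality now gives
$$\bar R\le R+2\Pr(\mathcal E^c)^{1/4}.$$
Since $nN\ge2$, one absolute choice of $C_*$ makes the last term at most $\kappa^2n^{-1/2}/6\le\kappa^2\Delta/6$. By (10), $R\ge\kappa^2\Delta/6$. ∎

### S4 Proof of Lemma 2

Use the laws $P_{f,g}$ with an arbitrary $L$. Take $f^l=\xi_l\mathbf 1/4$ and $g^l=t\xi_l\mathbf 1/4$, where the $\xi_l$ are independent fair signs and $t=\pm1$. These laws are in $\mathcal P$, and $\theta_n=t/16$.

In a single-stage experiment, the labels received under $a'$ are independent of the uniform labels that arise under $a^\star$. The two sets of labels are disjoint with probability at least $1-n^2/L$. Given disjoint labels, the mixture law of the data does not depend on $t$. The average mean squared error is therefore at least $(1-n^2/L)/16^2$. Let $L\to\infty$. ∎

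### S5 Proof of Theorem 3

*Upper bounds.* Let $q$ be the dimension of the space of polynomials of degree less than $\max(\alpha,\beta)$. We build a matrix $\Omega=\sum_vvv^\top$, starting from zero. Call unit $i$ *open* while $\Omega_{ii}<1$.

Visit the nested dyadic partitions with cells of side $2^{-k}$, for $k=k_0,k_0-1,\ldots,0$, where $k_0=\lceil d^{-1}\log_2n\rceil$. While a cell contains $q+1$ open units, choose a non-zero vector $v$ supported on them and orthogonal to the values of all the polynomials. Scale it so that adding $vv^\top$ to $\Omega$ closes a unit and leaves every diagonal entry at most one. There are at most $n$ such additions.

At the start of level $k$, at most $q2^{d(k+1)}$ units are open. The vectors added at that level therefore satisfy $\sum\|v\|^2\le q2^{d(k+1)}$. By Taylor's theorem, they also satisfy
$$|v^\top f|\le C2^{-k\alpha}\|v\|,\qquad|v^\top g|\le C2^{-k\beta}\|v\|\qquad(f\in\mathcal F,\ g\in\mathcal G).$$
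At the end, at most $q$ units are open.

Set $K=\operatorname{diag}(\Omega)-\Omega$, so that $I-K=\Omega+\operatorname{diag}(1-\Omega_{ii})$. The first term of (2) is at most
$$q+C\sum_{k=0}^{k_0}2^{k(d-\alpha-\beta)}\le C\{n^{1/2}+n^{1-(\alpha+\beta)/d}\}.$$
By the Cauchy–Schwarz inequality and $\sum_vv_j^2\le1$,
$$\sum_j\|K_j\|_1^2\le\sum_j\sum_{v:\,v_j\ne0}\|v\|_1^2\le(q+1)^2\operatorname{tr}\Omega\le(q+1)^2n.$$
Since $K$ is symmetric, each remaining term of (2) is at most $(q+1)n^{1/2}$. Lemma 1, which does not need ellitopes, gives the upper bound in (i). Sufficiency in (ii) follows from $E(\theta_n-\theta)^2\le1/n$.

*Lower bounds.* Use the laws $P_{f,g}$ with $L=1$, now with $f$ and $g$ functions of $w$. The constant functions $g=1/4$ and $f=\pm cn^{-1/2}$ have Kullback–Leibler divergence $O(c^2)$ in any experiment. The two-point method gives a lower bound of order $n^{-1/2}$.

Next take $k$ grid points with spacing of order $k^{-1/d}$, and attach an independent fair sign $\xi_w$ to each. Let $\delta_1=ck^{-\alpha/d}$ and $\delta_2=ck^{-\beta/d}$, with $c$ small. Disjoint smooth bumps give laws in the Hölder model with $f(w)=\delta_1\xi_w$ and $g(w)=t\delta_2\xi_w$ on the grid, for $t=\pm1$. If the covariates lie on the grid, the target is $t\delta_1\delta_2$.

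For (i), take $k=n$ and one unit at each point. Whichever role a unit is given, its sign is fair and independent of the past. The mixture law does not depend on $t$, so $R_n\ge\delta_1\delta_2$.

For (ii), let $\alpha+\beta<d/2$ and $k=\lceil n^{2d/(d+2\alpha+2\beta)}\rceil\ge n$, and let $W$ be uniform on the grid. Consider the step at which unit $i$ is picked. Let $y_1$ be $\operatorname{artanh}\delta_1$ times the sum of the earlier recipients' signs at $W_i$. Define $y_2$ likewise from $\delta_2$ and the earlier donors.

By (6), the posterior mean of $\xi_{W_i}$ is $\tanh(y_1+ty_2)$. The next sign thus has mean $\delta_1\tanh(y_1+ty_2)$ for a recipient and $\delta_2\tanh(ty_1+y_2)$ for a donor. Changing $t$ changes either mean by at most $C\delta_1\delta_2n_i$, where $n_i$ counts the other units at $W_i$. By the chain rule, the Kullback–Leibler divergence between the two mixtures is at most
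$$C\delta_1^2\delta_2^2\sum_iEn_i^2\le C\delta_1^2\delta_2^2\,n^2/k\le Cc^4 .$$
The risk is therefore at least of order $n^{-2(\alpha+\beta)/(d+2\alpha+2\beta)}$, which is not $O(n^{-1/2})$. ∎

### S6 Proof of Corollary 1

Put $J_n=\min(J,n)$. Let $H$ be the hat matrix of $X$, and take the leave-one-out weights
$$K=I-\operatorname{diag}\{(1-H_{ii})^{-1}\}(I-H),$$
as used for quadratic forms by Kline et al. (2020). The diagonal of $K$ is zero, and $(I-K)g=0$ for $g\in\mathcal G$. Its operator norm is at most 3, and $\sum K_{ji}^2\le4p$. Since $|k|_J\le J_n^{1/2}\|k\|$, we obtain $\Psi(K)\le6n^{1/2}+2(pJ_n)^{1/2}$.

Conversely, $XX^\top/p$ is an average of matrices $ff^\top$ with $f\in\mathcal F$, and its trace is $n$. Its off-diagonal entries are at most $\omega=4\{(\log n)/p\}^{1/2}$ in absolute value. Its off-diagonal part therefore has dual norm at most $\omega nJ_n^{-1/2}$. For every $K$ with zero diagonal,
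$$\Psi(K)\ge(n-\omega nJ_n^{-1/2}|K|_J)_++|K|_J\ge\min(n,J_n^{1/2}/\omega)\ge\frac{(pJ_n)^{1/2}}{4(\log n)^{1/2}}.$$
Combine these bounds with $\Delta\ge n^{-1/2}$ and Theorem 2 with $N=n$. ∎
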